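# The stepsize threshold of randomized average block iterative methods for linear systems with many factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized average block methods BRK-RK and BREK-RK for factorised linear systems chain two and three Kaczmarz-type iterations. They converge for all stepsizes $\alpha=\omega/\beta_{\max}$ with $0<\omega<2$. We ask which of these stepsizes remain usable when $L$ iterations are chained. We consider consistent systems whose consecutive factors have matching row and column spaces, and normalise the mean square error by the right-hand side and the smallest singular values of the factors. For $\omega\le1$ this error never exceeds one. For every $1<\omega<2$ it becomes exponentially large in $L$ before it decays, already for unitary factors split into equal blocks. For such factors we find the exact growth rate and the leading term of the iteration count. We then prove that they are the worst case among all factors, in the limit of large $L$ followed by large block condition numbers. In this limit the growth per factor is $\omega^2/((2-\omega)(3\omega-2))$, and $\omega=1$ is the unique minimiser of the worst-case iteration count.

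*2020 Mathematics Subject Classification.* 65F10; 65F20; 68W20

*Keywords.* Factorised linear systems, Randomized average block Kaczmarz method, Over-relaxation, Transient growth

## 1. Introduction

Low-rank regression, layered linear models and implicit time stepping lead to factorised linear systems
$$A_1A_2\cdots A_L\beta=y. \tag{1}$$
In the first application $L=2$, while in the last $L$ is the number of time steps. One can avoid forming the product by iterating on all the subsystems
$$A_lx^l=x^{l-1},\qquad l=1,\dots,L,\qquad x^0=y, \tag{2}$$
at once. Each subsystem takes the current iterate of its predecessor as its right-hand side.

For $L=2$, Ma, Needell and Ramdas [1] did this with the randomized Kaczmarz (RK) method [2] and its extended version [3]. Regularized and tensor variants followed [4, 5]. Necoara [6] introduced the randomized average block Kaczmarz (RABK) method, which averages several projections and takes a long step. Du, Si and Sun [7] extended it to least squares problems. Zhao, Wang and Zhang [8] combined these ideas in the BRK-RK and BREK-RK methods. They proved convergence for $\alpha=\omega/\beta_{\max}$ with $0<\omega<2$, where $\beta_{\max}$ is the block parameter defined in (5) below. Their comparisons use $\omega=1.75$.

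RABK, BRK-RK and BREK-RK are chains of one, two and three RABK iterations. All three have the same stepsize range, but the bound in [8] gains a large factor with each link. This raises a question: *is there a real loss at each link, and which stepsizes avoid it?*

We show that the loss is real exactly when $\omega>1$. Our results hold under the range condition (3) and concern the normalised mean square error (6).

* For $\omega\le1$ there is no loss, whatever the factors and their number (Theorem 3.2).
* For $1<\omega<2$ and sufficiently large block condition numbers, the error is bounded by a product of explicit gains, one for each factor (Theorem 4.4). The factors may differ and need not commute.
* For unitary factors with at least two equal blocks, we determine the exponential rate of the peak error and the leading term of the iteration count (Theorem 4.5).
* The two results match as $L$ and then the block condition numbers grow (Theorem 4.6). In this limit, the worst-case peak error at $\omega=1.75$ grows by $49/13$ per factor, and the worst-case iteration count is about $8.13$ times that at $\omega=1$.

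Pipelining deterministic relaxation across time steps was proposed by Womble [9], and its limitations were analysed in [10]. In control theory, amplification along a chain of stable systems is called string instability [11]. It has been observed in the statistics of vehicle platoons with random packet losses [12]. Our treatment of sampling errors as white noise in the frequency domain follows Willems and Blankenship [13]. The main new step is a norm on error spectra in which, up to a small correction, no factor amplifies more than a unitary one. To our knowledge, neither the threshold nor the constants above were known.

Throughout, $A^*$, $A^\dagger$ and $\|A\|_F$ denote the conjugate transpose, pseudoinverse and Frobenius norm of $A$. Its largest and smallest nonzero singular values are $\sigma_{\max}(A)$ and $\sigma_{\min}(A)$, and $A_{\mathcal I,:}$ is the row submatrix indexed by $\mathcal I$. The vector norm $\|\cdot\|$ is Euclidean.

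Section 2 recalls BRK-RK and BREK-RK. Section 3 extends them to $L$ factors and settles the case $\omega\le1$. Section 4 treats over-relaxation. Section 5 evaluates the constants, and Section 6 concludes.

## 2. Preliminaries and the BRK-RK method

We assume throughout that
$$0\ne y\in\operatorname{range}(A_1),\qquad \operatorname{range}(A_l^*)=\operatorname{range}(A_{l+1})\quad(1\le l<L). \tag{3}$$
This covers consistent systems in which $A_1$ has full column rank, $A_L$ has full row rank and the other factors are nonsingular. Set $x_*^0=y$ and $x_*^l=A_l^\dagger x_*^{l-1}$. By (3), these vectors solve (2), and the product in (1) has the same null space as $A_L$. Hence $\beta_*=x_*^L$ is the least norm solution of (1).

The rows of each matrix are partitioned into nonzero blocks. An *RABK step* for $Ax=b$ with stepsize $\alpha>0$ chooses a block $\mathcal I$ with probability $\|A_{\mathcal I,:}\|_F^2/\|A\|_F^2$ and replaces $x$ by
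$$x+\frac{\alpha}{\|A_{\mathcal I,:}\|_F^2}(A_{\mathcal I,:})^*(b_{\mathcal I}-A_{\mathcal I,:}x). \tag{4}$$
For the factor $A_l$ with stepsize $\alpha_l$, we write $\sigma_l=\sigma_{\min}(A_l)$ and
$$\beta_{\max}^{(l)}=\max_{\mathcal I}\frac{\sigma_{\max}^2((A_l)_{\mathcal I,:})}{\|(A_l)_{\mathcal I,:}\|_F^2},\qquad \omega_l=\alpha_l\beta_{\max}^{(l)},\qquad s_l=\frac{\beta_{\max}^{(l)}\|A_l\|_F^2}{\sigma_l^2},\qquad q_l=\frac{\omega_l}{s_l}. \tag{5}$$
We call $s_l$ the *block condition number*. Summing over the blocks gives $\sigma_{\max}^2(A_l)\le\beta_{\max}^{(l)}\|A_l\|_F^2$, so $s_l\ge1$.

Let $U$ have full column rank and $V$ full row rank. An iteration of BRK-RK for $UV\beta=y$ makes an RABK step for $Ux=y$, giving $x_t$, and then one for $Vb=x_t$, giving $b_t$. BREK-RK first makes an RABK step for $U^*z=0$, with $z_0=y$, and uses $y-z_t$ in place of $y$.

**Theorem 2.1.** (Theorem 4.1(a) in [8]) *Let $(A_1,A_2)=(U,V)$, let the system be consistent, and let $\alpha_1=\alpha_2$ satisfy $\omega_1,\omega_2<2$. Put $\widehat\rho=1-\min_lq_l(2-\omega_l)$. For every $\varepsilon>0$, BRK-RK started from zero satisfies*
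$$\mathbb E\|b_t-\beta_*\|^2\le(1+\varepsilon)^t\widehat\rho^{\,t}\left(\|\beta_*\|^2+\frac{(1+\varepsilon)\omega_2q_2}{\varepsilon^2}\,\frac{\|x_*^1\|^2}{\sigma_2^2}\right).$$

If $q_1=q_2=q$ is small, this bound decays only for $\varepsilon=O(q)$. For fixed $\omega_2$, its second coefficient is then at least of order $1/q$. The bound for BREK-RK in [8] contains two such coefficients. We use these results only for comparison.

## 3. The PBRK method

The pipelined block randomized Kaczmarz (PBRK) method is given in Algorithm 1.

> **Algorithm 1** The PBRK method
>
> **Input:** $A_1,\dots,A_L$, their row partitions, $y$, and $\alpha_1,\dots,\alpha_L$.
>
> 1. Set $x_0^l=0$ for $0\le l\le L$, and $x_t^0=y$ for $t\ge1$.
> 2. For $t=1,2,\dots$ and, within each $t$, for $l=1,\dots,L$: obtain $x_t^l$ from $x_{t-1}^l$ by the step (4) for $A_lx=x_t^{l-1}$ with stepsize $\alpha_l$. All blocks are chosen independently.
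>
> **Output:** the last $x_t^L$.

BRK-RK is PBRK with factors $(U,V)$. BREK-RK is PBRK with factors $(U^*,U,V)$ and right-hand side $U^*y$, with $x_t^1=y-z_t$.

Since $\|x_*^l\|\le\|y\|/(\sigma_1\cdots\sigma_l)$, we measure the error by
$$\mathcal E_l(t)=\frac{\sigma_1^2\cdots\sigma_l^2}{\|y\|^2}\,\mathbb E\|x_t^l-x_*^l\|^2. \tag{6}$$
Thus $\mathcal E_l(0)\le1$. Moreover, $\mathcal E_L(t)$ is at most the relative error $\mathbb E\|x_t^L-\beta_*\|^2/\|\beta_*\|^2$, with equality for unitary factors. For $0<\delta<1$, let $\mathrm{IT}_L(\delta)$ be the least $t$ such that $\mathcal E_L(t')\le\delta$ for all $t'\ge t$.

Rescaling $y$ or a factor changes neither (5) nor (6). In all proofs we therefore take $\|y\|=1$ and $\sigma_l=1$, so that $q_l=\alpha_l/\|A_l\|_F^2$.

The *unitary case with $s$ blocks* means that the factors are arbitrary unitary matrices, each split into $s\ge2$ blocks of $\tau$ rows, and $\alpha_l=\omega\tau$ with $0<\omega<2$. Then $\omega_l=\omega$, $s_l=s$ and $q_l=q=\omega/s<1$.

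**Lemma 3.1.** *Let $\max\{1,\omega_l\}\le\omega<2$ and $\varrho\ge\omega/(2-\omega)$. Then, for $t\ge1$,*
$$\mathcal E_l(t)\le\Big(1-q_l\Big(2-\omega-\frac{\omega-1}{\varrho}\Big)\Big)\mathcal E_l(t-1)+q_l\big(\omega+(\omega-1)\varrho\big)\mathcal E_{l-1}(t). \tag{7}$$

*Proof.* Write $A=A_l$, $q=q_l$, $d=x_t^l-x_{t-1}^l$ and $r=x_t^{l-1}-Ax_{t-1}^l$. Let $\mathbb E'$ denote expectation over the block used in this step. From (4),
$$\mathbb E'd=qA^*r,\qquad \mathbb E'\|d\|^2=q\alpha_l\sum_{\mathcal I}\frac{\|(A_{\mathcal I,:})^*r_{\mathcal I}\|^2}{\|A_{\mathcal I,:}\|_F^2}\le q\omega\|r\|^2. \tag{8}$$
Put $e=x_{t-1}^l-x_*^l$ and $f=x_t^{l-1}-x_*^{l-1}$. Then $r=f-Ae$, and (8) gives
$$\mathbb E'\|e+d\|^2\le\|e\|^2+q\big(\omega\|f\|^2-(2-\omega)\|Ae\|^2-2(\omega-1)\operatorname{Re}f^*Ae\big).$$
Now use $2|f^*Ae|\le\varrho\|f\|^2+\|Ae\|^2/\varrho$. The resulting coefficient of $\|Ae\|^2$ is negative, and $\|Ae\|\ge\|e\|$ because $e\in\operatorname{range}(A^*)$. Taking expectations gives (7). □

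**Theorem 3.2.** *Assume that all $\omega_l<2$, and put $R_l=\max\{1,\omega_l/(2-\omega_l)\}$. Let $G_1,\dots,G_L$ be independent geometric variables with $\mathbb P(G_l\ge j)=(1-q_l/R_l)^j$ for $j=0,1,\dots$. Then*
$$\mathcal E_L(t)\le R_1^2\cdots R_L^2\;\mathbb P(G_1+\dots+G_L\ge t). \tag{9}$$

(a) *If $\omega_l\le1$ and $q_l\ge q>0$ for all $l$, then $\mathcal E_L(t)\le1$ for all $t$, and*
$$\mathrm{IT}_L(\delta)\le1+\frac{L+\sqrt{2L\log(1/\delta)}+\log(1/\delta)}{q}.$$

(b) *In the unitary case with $s$ blocks and $\omega\le1$, we have $\mathrm{IT}_L(\delta)/L\to s/\omega-1$ as $L\to\infty$.*

*Proof.* Take $\omega=\max\{1,\omega_l\}$ and $\varrho=R_l$ in (7). Then $F_l(t)=\mathcal E_l(t)/(R_1\cdots R_l)^2$ satisfies
$$F_l(t)\le(1-q_l/R_l)F_l(t-1)+(q_l/R_l)F_{l-1}(t),$$
with $F_l(0)\le1$ and $F_0(t)=0$ for $t\ge1$. The probabilities $P_l(t)=\mathbb P(G_1+\dots+G_l\ge t)$ satisfy the same relations with equality. Induction gives (9).

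(a) Here $R_l=1$, and $qG_l$ is stochastically dominated by an exponential variable of mean one. A sum of $L$ independent such variables exceeds $L+\sqrt{2Lx}+x$ with probability at most $e^{-x}$ [14, Lemma 1]. Take $x=\log(1/\delta)$.

(b) By (8) and induction, $\mathbb Ex_t^l=(1-P_l(t))x_*^l$. Hence $P_L(t)^2\le\mathcal E_L(t)\le P_L(t)$. Since $\mathbb EG_l=s/\omega-1$, the law of large numbers completes the proof. □

**Remark 3.3.** For single rows and $\omega=1$, (7) is the recursion of Ma, Needell and Ramdas [1]. Unlike the coefficient in Theorem 2.1, the prefactor in (9) does not depend on the $q_l$. For fixed $L=2$ and $t\to\infty$, Theorem 2.1 can still have a better rate than (9). Our concern is the dependence on $L$.

## 4. The over-relaxed PBRK method

Fix $1<\omega<2$. For $0<q<1$ and $0\le\lambda<q(2-\omega)$, put $\chi=q(\omega-1)/(\omega-q)\in(0,1)$. Let $\nu$ be the unique positive root of
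$$\nu^2=\chi^2\big((\nu-\lambda)^2+4\nu\big), \tag{10}$$
and define the *gain*
$$Z(q,\lambda)=\frac{(1-\lambda)q^2}{M},\qquad M=q(q-\lambda)-(1-q)\nu. \tag{11}$$
For $\lambda=0$ we have $\nu=4\chi^2/(1-\chi^2)$, which gives
$$Z(q,0)=1+\frac{4(\omega-1)^2}{(2-\omega)(3\omega-2-q\omega)}>1. \tag{12}$$
Put $\Delta=1-1/\omega$. Solving (10) shows that, as $q\to0$,
$$\frac1{Z(q,\mu q)}\longrightarrow\frac1{Z_\omega(\mu)}:=1-\mu-2\Delta^2-\Delta\sqrt{\mu^2+4\Delta^2} \tag{13}$$
uniformly for $0\le\mu<2-\omega$. The right-hand side decreases in $\mu$ and vanishes at $\mu=2-\omega$.

Now let $\lambda>0$ and $\theta=1-\lambda$. We write $\int$ for the mean over the circle $|\zeta|^2=\theta$. For real functions on this circle, set
$$S=|\zeta-1|^2\in(0,4],\qquad\langle f,h\rangle=\int Sfh,\qquad\|f\|_S^2=\langle f,f\rangle.$$
For $q\le u\le\omega$, set
$$D_u=|\zeta-1+u|^2=(1-u)S+u(u-\lambda),\qquad g_u=u(2-u)-\lambda>0,$$
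and let $\psi=1/(S+\nu)$. The mean of $(a-b\cos\phi)^{-1}$ is $(a^2-b^2)^{-1/2}$ for $a>|b|$. Therefore
$$\int\frac1S=\frac1\lambda,\qquad\int\frac1{D_u}=\frac1{g_u},\qquad\int\psi=\frac\chi\nu. \tag{14}$$
Finally, define
$$W=\frac1{D_q},\qquad T=\theta q^2W,\qquad\Gamma=\frac{\theta q(\omega-q)g_q}{q(2-\omega)-\lambda},\qquad\mathcal Th=Th+\Gamma\langle h,W\rangle W.$$
The operator $\mathcal T$ preserves pointwise order. It will describe the action of one unitary factor. We first solve the usual secular equation for this rank-one perturbation of a multiplication operator.

**Lemma 4.1.** *For $0<\lambda<q(2-\omega)$, the number $Z=Z(q,\lambda)$ is finite and exceeds $1$, and*
$$T<Z,\qquad\mathcal T\psi=Z\psi,\qquad\Gamma\int\frac{SW^2}{Z-T}=1. \tag{15}$$
*Moreover, $Z\to\infty$ as $\lambda\uparrow q(2-\omega)$.*

*Proof.* Since $D_q=(1-q)(S+\nu)+M$, we have $M\psi W=\psi-(1-q)W$. Multiplying by $S$ and using (14), we obtain
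$$M\langle\psi,W\rangle=\frac{q(q-\lambda)}{g_q}-\chi=\frac{\theta q^2(1-q)}{\Gamma}.$$
The last equality follows from
$$(q-\lambda)(\omega-q)-(\omega-1)g_q=(1-q)\big(q(2-\omega)-\lambda\big).$$
Thus $M>0$ and $\Gamma\langle\psi,W\rangle=(1-q)Z$. Also $M<q(q-\lambda)\le\theta q^2$, so $Z>1$.

Since $ZM=\theta q^2$, we have $Z-T=(1-q)ZW/\psi$. Together with the formula for $\Gamma\langle\psi,W\rangle$, this gives (15). As $\lambda\uparrow q(2-\omega)$, we have $\Gamma\to\infty$, while $\langle\psi,W\rangle$ has a positive limit. □

Assume now that $\omega_l\le\omega$ and $0<\lambda<q_l(2-\omega)$ for every $l$. Taking $\varrho$ large in (7) shows that $\mathcal E_l(t)=O(\theta_1^t)$ for some $\theta_1<\theta$. Hence all transforms $\widehat v(\zeta)=\sum_{t\ge1}v_t\zeta^{-t}$ used below converge in mean square, uniformly on the circle. Put
$$d_t^l=x_t^l-x_{t-1}^l,\qquad h^l=\frac{\mathbb E\|\widehat d^{\,l}\|^2}{S},\qquad\Sigma_L(\lambda)=\sum_{t\ge1}(1-\lambda)^{-t}\mathcal E_L(t).$$
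In particular, $h^0=1/(\theta S)$. The transform of $x_t^L-\beta_*$ is $(\zeta\widehat d^{\,L}-\beta_*)/(\zeta-1)$, and $\|\beta_*\|\le1$. Parseval's identity and (14) give
$$\frac\theta2\int h^L-\frac1\lambda\le\Sigma_L(\lambda)\le2\theta\int h^L+\frac2\lambda. \tag{16}$$

**Lemma 4.2.** *Fix $l$ with $q=q_l<1$. Let $\gamma_i\ge1$ be the nonzero singular values of $A_l$, and put $u_i=q\gamma_i^2\in[q,\omega]$. There are functions $f_i\ge0$ with $\sum_if_i=h^{l-1}$ and numbers $N_i\ge0$ such that*
$$h^l=\sum_i\frac{\theta qu_if_i+N_i}{D_{u_i}},\qquad\sum_iN_i\le\Gamma\sum_i\Big\langle f_i,\frac1{D_{u_i}}\Big\rangle. \tag{17}$$
*In the unitary case, $h^l=\mathcal Th^{l-1}$.*

*Proof.* Write $A=A_l$ and $r_t=x_t^{l-1}-Ax_{t-1}^l$, and define $w_t$ by $d_t^l=qA^*r_t+w_t$. The first $l-1$ stages do not depend on the choices made in stage $l$. We may therefore condition on their entire history, together with the first $t-1$ choices of stage $l$. By (8), $w_t$ then has mean zero.

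It follows that $w_t$ is uncorrelated with $w_{t'}$ for $t'\ne t$, and with $d_{t'}^{l-1}$ for all $t'$. Also, by (8),
$$\mathbb E\|w_t\|^2\le q\omega\,\mathbb E\|r_t\|^2-q^2\,\mathbb E\|A^*r_t\|^2. \tag{18}$$

By (3), the vectors $r_t$ and $d_t^{l-1}$ lie in $\operatorname{range}(A)$, while $d_t^l$ and $w_t$ lie in $\operatorname{range}(A^*)$. We use a subscript $i$ on a transform for its coordinate along the $i$th left or right singular vector, respectively. With $r_0=d_0^l=0$, we have $r_t-r_{t-1}=d_t^{l-1}-Ad_{t-1}^l$. Taking transforms and solving gives
$$\widehat r_i=\frac{\zeta\widehat d_i^{\,l-1}-\gamma_i\widehat w_i}{\zeta-1+u_i},\qquad\widehat d_i^{\,l}=\frac{q\gamma_i\zeta\widehat d_i^{\,l-1}+(\zeta-1)\widehat w_i}{\zeta-1+u_i}.$$
Set $f_i=\mathbb E|\widehat d_i^{\,l-1}|^2/S$ and $N_i=\mathbb E|\widehat w_i|^2$. Since the $w_t$ are uncorrelated, $N_i$ does not depend on $\zeta$. The formula for $\widehat d_i^{\,l}$ gives the equality in (17). The formula for $\widehat r_i$, with (18) and Parseval's identity, gives
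$$\sum_iN_i\le\sum_i(\omega-u_i)\Big(\theta q\Big\langle f_i,\frac1{D_{u_i}}\Big\rangle+\frac{u_iN_i}{g_{u_i}}\Big). \tag{19}$$
The function
$$\frac{u(\omega-u)}{g_u}=\frac{\omega-u}{(\omega-u)+(2-\omega-\lambda/u)}$$
decreases on $[q,\omega]$. Its value at $q$ is $1-(q(2-\omega)-\lambda)/g_q$. Substituting this bound and $\omega-u_i\le\omega-q$ into (19) yields the inequality in (17). In the unitary case, all $u_i=q$ and every step is an equality. □

The next lemma compares a general factor with a unitary one. A pointwise comparison fails, because a large singular value transmits high frequencies better than a small one. However, it also produces less sampling noise, and the norm $\|\cdot\|_S$ accounts for both effects. This norm does not depend on $q$, so it serves for all the factors at once.

**Lemma 4.3.** *Let $0<\mu<2-\omega$, $q=q_l\le(2-\omega)^2/4$ and $\lambda\le\mu q$. Then*
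$$\|h^l\|_S\le\big(Z(q,\lambda)+C\sqrt q\big)\|h^{l-1}\|_S,\qquad C=\frac{200}{(2-\omega)^3(2-\omega-\mu)}.$$

*Proof.* Write $h=h^{l-1}$, $Z=Z(q,\lambda)$ and $K=8/(2-\omega)^2$. For $q\le u\le\omega$, put
$$\widetilde D_u=D_u+(u-q)S=D_q+(u-q)(u+q-\lambda).$$

*Step 1: replacing $D_u$ by $\widetilde D_u$.* Since $S\le4$ and $\lambda\le q\le(2-\omega)^2/4$, we have
$$D_u\ge\frac{(2-u)^2-uq}{4}S\ge\frac SK,\qquad\widetilde D_u\ge\frac34S+u(u-q)\ge(u-q)\max\{u,\sqrt S\}.$$
Consequently,
$$\frac1{D_u}-\frac1{\widetilde D_u}=\frac{(u-q)S}{D_u\widetilde D_u}\le K\min\{u^{-1},S^{-1/2}\}.$$
At each $\zeta$, let $(\overline T,\overline W)$ be the convex combination of the pairs $(\theta qu_i/\widetilde D_{u_i},\,1/\widetilde D_{u_i})$ with weights $f_i/h$. Where $h=0$, use equal weights. Then $0<\overline W\le W$, and (17) gives
$$0\le h^l\le(\overline T+Kq)h+\Gamma\langle h,\overline W+KS^{-1/2}\rangle\,(W+KS^{-1/2}).$$
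As $\|S^{-1/2}\|_S=1$, it follows that
$$\|h^l\|_S\le\big\|\overline Th+\Gamma\langle h,\overline W\rangle W\big\|_S+\big(Kq+2K\Gamma\|W\|_S+K^2\Gamma\big)\|h\|_S. \tag{20}$$
We have $\|W\|_S^2\le1/((1-q)g_q)$, $\Gamma\le2g_q/(2-\omega-\mu)$, $g_q\le2q$ and $q\le2/K\le1/4$. Hence the last bracket in (20) is at most $8.2K^{3/2}\sqrt q/(2-\omega-\mu)\le C\sqrt q$.

*Step 2: a quadratic form.* For nonnegative functions $B$ and $Y$, put
$$Q(f;B,Y)=\langle f,Bf\rangle+\Gamma\langle f,Y\rangle^2.$$
By the Cauchy–Schwarz inequality and (15),
$$\Gamma\langle f,Y\rangle^2\le\int Sf^2(Z-T)\frac{Y^2}{W^2}.$$
Thus $Q(f;B,Y)\le Z\|f\|_S^2$ whenever
$$B+(Z-T)Y^2/W^2\le Z\quad\text{pointwise}. \tag{21}$$

Clearly (21) holds for $(B,Y)=(T,W)$. We claim that it also holds for $(\overline T^2/T,\overline W)$. Its left-hand side is then convex in $(\overline T,\overline W)$, so it suffices to consider a single $u$. In that case (21) becomes
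$$\theta(u^2-q^2)D_q\le Z\big(\widetilde D_u^2-D_q^2\big).$$
This is true because $\theta\le1\le Z$ and
$$\widetilde D_u^2-D_q^2\ge2D_q(u-q)(u+q-\lambda)\ge D_q(u^2-q^2).$$

*Step 3: the main term.* For every $f$, the Cauchy–Schwarz inequality and Step 2 give
$$\langle f,\overline Th\rangle+\Gamma\langle f,W\rangle\langle h,\overline W\rangle\le Q(f;T,W)^{1/2}\,Q(h;\overline T^2/T,\overline W)^{1/2}\le Z\|f\|_S\|h\|_S.$$
Hence the first term on the right of (20) is at most $Z\|h\|_S$. □

We can now bound the error for arbitrary factors.

**Theorem 4.4.** *Let $1<\omega<2$ and $0<\mu<2-\omega$. Assume that $\omega_l\le\omega$ and $q_l\le(2-\omega)^2/4$ for all $l$. For $0<\lambda\le\mu\min_lq_l$, and with $C$ as in Lemma 4.3,*
$$\sum_{t\ge1}(1-\lambda)^{-t}\mathcal E_L(t)\le\frac4\lambda\prod_{l=1}^L\big(Z(q_l,\lambda)+C\sqrt{q_l}\big). \tag{22}$$

*Proof.* By (14), $\|1/S\|_S=\lambda^{-1/2}$. Hence $\|h^0\|_S=\theta^{-1}\lambda^{-1/2}$ and $\int h^L=\langle h^L,1/S\rangle\le\lambda^{-1/2}\|h^L\|_S$. Apply Lemma 4.3 to each factor and use (16), noting that the product in (22) is at least one. □

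For unitary factors the gain is exact.

**Theorem 4.5.** *Consider the unitary case with $s\ge2$ blocks, $1<\omega<2$ and $q=\omega/s$. Uniformly in the factors and in $y$,*
$$\lim_{L\to\infty}\Big(\max_t\mathcal E_L(t)\Big)^{1/L}=1+\frac{4(\omega-1)^2}{(2-\omega)(3\omega-2-q\omega)}, \tag{23}$$
*and, for each $0<\delta<1$,*
$$\lim_{L\to\infty}\frac{\mathrm{IT}_L(\delta)}L=\min_{0<\lambda<q(2-\omega)}\frac{\log Z(q,\lambda)}{-\log(1-\lambda)}. \tag{24}$$

*Proof.* Write $\lambda=1-e^{-v}$ and $F(v)=\log Z(q,\lambda)$, for $0\le v<\bar v=-\log(1-q(2-\omega))$. For $v>0$, the function $h^0$ lies between two positive multiples of $\psi$. By Lemmas 4.1 and 4.2, $h^L=\mathcal T^Lh^0$ lies between the same multiples of $Z^L\psi$. Since $Z>1$, (16) gives
$$H_L(v):=\sum_{t\ge1}e^{vt}\mathcal E_L(t)=e^{LF(v)+O(1)}\qquad(L\to\infty), \tag{25}$$
with constants depending only on $\omega$, $s$ and $v$. In particular,
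$$\log\mathcal E_L(t)\le LF(v)-vt+O(1). \tag{26}$$
The function $F$ is smooth on $[0,\bar v)$ by (10) and (11), and convex by (25). Also $F(0)>0$, and $F(v)\to\infty$ as $v\uparrow\bar v$.

For the lower bounds we use exponential tilting. Fix $v\in(0,\bar v)$ and $\eta>0$, and let $a>0$ be small. The terms of $H_L(v)$ with $|t-F'(v)L|>\eta L$ sum to at most
$$e^{-a(F'(v)+\eta)L}H_L(v+a)+e^{a(F'(v)-\eta)L}H_L(v-a).$$
By (25), this is exponentially smaller than $H_L(v)$. Only $O(L)$ terms remain. Hence, for large $L$, some $t$ with $|t-F'(v)L|\le\eta L$ satisfies
$$\log\mathcal E_L(t)\ge L\big(F(v)-vF'(v)-v\eta\big)-O(\log L). \tag{27}$$
Dividing (26) and (27) by $L$, and letting $L\to\infty$ and then $v\downarrow0$, proves (23) by (12).

The ratio $F(v)/v$ tends to infinity at both ends of $(0,\bar v)$. Let $c_*$ be its minimum and $v_*$ its smallest minimiser, so that $F'(v_*)=c_*$. Taking $v=v_*$ in (26) gives $\limsup\mathrm{IT}_L(\delta)/L\le c_*$.

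For $v<v_*$, we have $F(v)>c_*v\ge vF'(v)$. The right-hand side of (27) therefore tends to infinity when $\eta$ is small, so $\liminf\mathrm{IT}_L(\delta)/L\ge F'(v)-\eta$. Letting $\eta\downarrow0$ and $v\uparrow v_*$ proves (24). □

We now combine the bounds. For $0<\omega\le1$, put $z(\omega)=1$ and $c(\omega)=1/\omega$. For $1<\omega<2$, put
$$z(\omega)=Z_\omega(0)=\frac{\omega^2}{(2-\omega)(3\omega-2)},\qquad c(\omega)=\min_{0<\mu<2-\omega}\frac{\log Z_\omega(\mu)}{\omega\mu}. \tag{28}$$
The minimum exists because the ratio tends to infinity at both endpoints.

**Theorem 4.6.** *Let $0<\omega<2$ and $0<\eta<1$, and use the stepsizes $\alpha_l=\omega/\beta_{\max}^{(l)}$. There is $s_0=s_0(\omega,\eta)\ge2$ such that the following holds for every integer $s\ge s_0$, every $0<\delta<1$ and all $L\ge L_0(\omega,\eta,s,\delta)$.*

(a) *Every system satisfying (3), with $s_0\le s_l\le s$ for all $l$, has*
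$$\max_t\mathcal E_L(t)\le(z(\omega)+\eta)^L,\qquad\mathrm{IT}_L(\delta)\le(c(\omega)+\eta)\,sL.$$

(b) *Every system in the unitary case with $s$ blocks has*
$$\max_t\mathcal E_L(t)\ge(z(\omega)-\eta)^L,\qquad\mathrm{IT}_L(\delta)\ge(c(\omega)-\eta)\,sL.$$

*Moreover, $z(\omega)>1$ if and only if $\omega>1$, and $c(\omega)>c(1)=1$ for every $\omega\ne1$.*

*Proof.* For $\omega\le1$, parts (a) and (b) follow from Theorem 3.2. Let $\omega>1$.

(a) Fix $\mu\in(0,2-\omega)$ and take $\lambda=\mu\omega/s$. Then $\lambda/q_l\le\mu$ and $q_l\le\omega/s_0$. By (13) and the monotonicity of $Z_\omega$, every factor in (22) is at most $Z_\omega(\mu)+o(1)$ as $s_0\to\infty$. Thus
$$\mathcal E_L(t)\le\frac{4s}{\mu\omega}\big(Z_\omega(\mu)+o(1)\big)^Le^{-\mu\omega t/s}.$$
A small $\mu$ gives the first bound. The minimiser in (28) gives the second.

(b) The first bound follows from (23), whose right-hand side is at least $z(\omega)$. For the second, we have
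$$1/Z_\omega(\mu)\le\min\{e^{-c(\omega)\omega\mu},\,1/z(\omega)\}.$$
By the uniform convergence in (13), it follows that
$$\log Z(q,\mu q)\ge\max\{c(\omega)\omega\mu,\log z(\omega)\}-o(1)\ge(1-o(1))\,c(\omega)\omega\mu,$$
uniformly in $\mu$ as $q=\omega/s\to0$. Also $-\log(1-\mu q)\le\mu q/(1-q)$. Hence the right-hand side of (24) is at least $(c(\omega)-o(1))s$.

It remains to prove the last assertions. We have $1/z(\omega)=1-4\Delta^2<1$. Next, $2\Delta^2+\Delta\sqrt{\mu^2+4\Delta^2}$ is the positive root of $p(x)=x^2-4\Delta^2x-\Delta^2\mu^2$, and
$$p\big((\omega-1)\mu\big)=\Delta^2(\omega-1)\mu\big((\omega+1)\mu-4\big)<0.$$
The root therefore exceeds $(\omega-1)\mu$. By (13), $1/Z_\omega(\mu)<1-\omega\mu<e^{-\omega\mu}$, so $c(\omega)>1$. □

The growth does not require exact unitarity. It also occurs, for example, for the matrices $I+hB$ of implicit time stepping with a fixed $B$ and sufficiently small $h$.

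**Corollary 4.7.** *Fix $1<\omega<2$, an integer $s\ge2$ and $1<Z'<Z(\omega/s,0)$. There is $\eta>0$ with the following property. If all factors are nonsingular with spectral condition number at most $1+\eta$, each is split into $s$ equal blocks, and $\alpha_l=\omega/\beta_{\max}^{(l)}$, then $\max_t\mathcal E_L(t)\ge(Z')^L$ for all large $L$.*

*Proof.* Put $q=\omega/s$ and $R=\omega/(2-\omega)$. The singular values of each factor and of its row blocks lie in $[1,1+\eta]$. Hence $q_l$ and all $u_i$ tend to $q$ as $\eta\to0$. Also, the inequalities (8), (18) and (19) hold in reverse with $\omega$ replaced by $\omega(1+\eta)^{-4}$.

Fix $\lambda\in(0,q(2-\omega))$. The coefficients in the equality in (17) and in the reversed (19) converge uniformly to their positive values in the unitary case. Thus $h^l\ge(1-o(1))\mathcal Th^{l-1}$ as $\eta\to0$. By (15) and (16), there is $a>0$, independent of $L$, such that
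$$\Sigma_L(\lambda)\ge a\big((1-o(1))Z(q,\lambda)\big)^L-1/\lambda.$$

Once all $q_l\ge q/2$, (9) and Markov's inequality give $\mathcal E_L(t)\le(2R^2)^Le^{-qt/(4R)}$. So there is $b=b(\omega,s)$ such that, for all sufficiently small $\lambda$, the terms of $\Sigma_L(\lambda)$ with $t>bL$ sum to at most one. Therefore
$$\max_t\mathcal E_L(t)\ge\frac{(1-\lambda)^{bL}}{bL}\big(\Sigma_L(\lambda)-1\big).$$
Choose $\lambda$ so small that $(1-\lambda)^bZ(q,\lambda)>Z'$, and then choose $\eta$. □

**Remark 4.8.** The growth in Theorem 4.5 is caused by sampling alone. In the unitary case, for every $0<\omega<2$, (8) gives $\mathbb Ex_t^L=\mathbb P(G_1+\dots+G_L<t)\beta_*$, where now $\mathbb P(G_l\ge j)=(1-q)^j$. The mean iterate thus moves monotonically along the segment from $0$ to $\beta_*$.

**Remark 4.9.** The lower bound on $s_l$ in Theorem 4.6(a) cannot be dropped for $\omega>1$. For scalar factors $A_l=1$ and $y=1$, we have $s_l=1$ and
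$$|d_{t+1}^L|=R^L\binom{L+t-1}{t}(2-\omega)^L(\omega-1)^t,\qquad R=\frac\omega{2-\omega}.$$
The factor multiplying $R^L$ is a probability mass function in $t$ with variance $O(L)$, so its maximum is at least of order $L^{-1/2}$. With (9), the peak error is $R^{2L+o(L)}$. Thus $R^2$ is the exact worst-case growth per factor when the $s_l$ are unrestricted.

## 5. Numerical examples

Table 1 evaluates our formulas for several stepsizes. The entries are values of the proved expressions and do not come from simulations.

**Table 1:** Growth per factor and iteration constants for $\alpha_l=\omega/\beta_{\max}^{(l)}$

| $\omega$ | 0.75 | 1 | 1.25 | 1.5 | 1.75 |
|---|---|---|---|---|---|
| Growth $R_l^2$, unrestricted $s_l$ | 1 | 1 | 25/9 | 9 | 49 |
| Growth $z(\omega)$, large $s_l$ | 1 | 1 | 25/21 | 9/5 | 49/13 |
| Iteration constant $c(\omega)$ | 1.33 | 1 | 1.74 | 3.23 | 8.13 |
| One-factor constant $1/(\omega(2-\omega))$ | 1.07 | 1 | 1.07 | 1.33 | 2.29 |

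For large block condition numbers, the true growth is much smaller than the one-step estimate (9), but it is still exponential for every $\omega>1$. The last row is the cost predicted by the standard rate $1-\omega(2-\omega)/s$ for one factor. It is symmetric about $\omega=1$, whereas a long chain penalises over-relaxation much more than under-relaxation.

These are worst-case statements for large $L$. They are compatible with the gains from $\omega=1.75$ reported in [8] for two random factors.

## 6. Conclusion

We have extended BRK-RK and BREK-RK to systems with $L$ factors satisfying (3). The method converges for every $\alpha_l<2/\beta_{\max}^{(l)}$. With a common relaxation parameter, however, its worst-case normalised mean square error stays bounded in $L$ exactly when $\alpha_l\le1/\beta_{\max}^{(l)}$. For large $L$ and large block condition numbers, unitary factors are extremal, and they give the growth rate and the iteration count explicitly. Our results concern second moments. The growth along a typical trajectory, and the threshold for a given ensemble of ill-conditioned factors, remain open.
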